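# Two-stage multisplittings with overlap: sharp comparison bounds for M-splittings of M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_p$ be the iteration matrix of a two-stage method with $p$ inner iterations. For a monotone matrix, a regular outer splitting, and a weak regular inner splitting, Szyld and Jones proved that $\rho(T_p)\ge\rho(T_1)^p$. Their theorem does not cover multisplittings with overlap. Under the same hypotheses, the inequality is extended to every two-stage multisplitting, with $\rho(T_1)$ minimized over the weights. For prescribed weights the inequality is false. Its sharp replacement is found for M-splittings of a nonsingular M-matrix, in terms of $\rho(T_1)$ and two minimal weights, together with an upper bound for $\rho(T_p)$. In this class, if the overlap regions are separated and the inner splittings agree on them, then $\rho(T_1)^{2p-1}\le\rho(T_p)\le\rho(T_1)$ for all weights, and both bounds are attained. Regular inner splittings and Gauss–Seidel inner iterations for symmetric M-matrices are also treated.

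**Key words.** two-stage methods, multisplittings, overlapping blocks, M-matrices, comparison theorems

**AMS subject classifications.** 65F10, 15B48

## 1. Introduction and preliminaries

In a multisplitting method for the $n\times n$ system $Ax=b$, several processors compute approximations which are then averaged with diagonal weights; see O'Leary and White [15]. Szyld and Jones [16] let each processor perform $p$ inner iterations before the averaging. Their main result, Theorem 1.1 below, says that without overlap one such step is asymptotically never better than $p$ steps with a single inner iteration. In [16, §4] they point out that their theory does not readily carry over to other multisplittings, and they examine overlap by experiment only. In this paper we give the corresponding theory.

A splitting $A=M-N$, with $M$ nonsingular, is *regular* if $M^{-1}\ge0$ and $N\ge0$, and *weak regular* if $M^{-1}\ge0$ and $M^{-1}N\ge0$. A *Z-matrix* has nonpositive off-diagonal entries. By an *M-matrix* we always mean a nonsingular Z-matrix with nonnegative inverse. The splitting is an *M-splitting* if $M$ is an M-matrix and $N\ge0$. Inequalities, maxima, and minima are taken entrywise. We write $\rho$ for the spectral radius, $\mathbf 1$ for the vector of ones, and $A[S]$ for the principal submatrix on the index set $S$.

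**THEOREM 1.1** [16, Thm. 3.2]. *Suppose that $A^{-1}\ge0$, that $A=M-N$ is regular, and that $M=B-C$ is weak regular. Then the matrices $T_p=(B^{-1}C)^p+\sum_{s=0}^{p-1}(B^{-1}C)^sB^{-1}N$ satisfy*

$$\rho(T_p)\ge\rho(T_1)^p. \tag{1}$$

Several related comparisons are known. Lanzkron, Rose, and Szyld [12] studied the decrease of $\rho(T_p)$ with $p$ for a single outer splitting. Neumann and Plemmons [14] and Elsner [7] compared multisplittings with single splittings, and Frommer and Mayer [8] showed that certain Gauss–Seidel multisplittings cannot be faster than the Gauss–Seidel method. Frommer and Pohl [9] and Jones and Szyld [11] compared overlapping with nonoverlapping blocks. For nonstationary two-stage multisplittings see [3], and for comparisons in the Hermitian positive definite case see [5]. Overlapping blocks with weights zero and one give the restricted additive Schwarz method [4], for which Frommer and Szyld [10] compared local solvers in weighted max norms. We know of no earlier extension of (1) to overlap.

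In §2 we extend Theorem 1.1, with its hypotheses unchanged, to all two-stage multisplittings whose weights are optimal for $p=1$. Our main result is in §3 and concerns prescribed weights. For M-splittings of an M-matrix, with $\lambda=\rho(T_1)$, it states that

$$\lambda\left(\frac{\lambda(\lambda+\gamma-1)}{\gamma-\delta(1-\lambda)}\right)^{p-1}\le\rho(T_p)\le1-\gamma(1-\lambda),$$

where the lower bound requires $\lambda>1-\gamma$. Here $\delta$ is the smallest weight of a variable in a block, and $\gamma$ is the smallest weight at certain interface variables. Without overlap $\delta=\gamma=1$, and the lower bound is (1). The lower bound is best possible for every $p\ge2$ and all admissible values of $\lambda,\delta,\gamma$, and no positive bound exists if $\lambda\le1-\gamma$. The upper bound is the best possible one in terms of $\lambda$ and $\gamma$. In §4 we examine other hypotheses.

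Two standard facts are used throughout [1], [17].

(F1) A matrix $T\ge0$ has an eigenvector $x\ge0$ for $\rho(T)$, called a Perron vector. If $Tw\ge tw$ with $0\ne w\ge0$, then $\rho(T)\ge t$. If $Tw\le tw$ with $w>0$, then $\rho(T)\le t$.

(F2) If $A$ is an M-matrix, so is each principal submatrix of $A$, and so is each Z-matrix $B\ge A$.

## 2. Two-stage multisplitting with overlap

We use the method of [16], recording in addition the variables on which each processor works.

**DEFINITION 2.1.** A *two-stage multisplitting* of $A$ on the sets $S_1,\dots,S_K\subseteq\{1,\dots,n\}$ consists of

(i) splittings $A=M_k-N_k$ and $M_k=B_k-C_k$ such that $(M_k)_{ij}=(B_k)_{ij}=0$ for $i\in S_k$, $j\notin S_k$;

(ii) weights $D_k=\operatorname{diag}(d_{k,1},\dots,d_{k,n})\ge0$ such that $\sum_kD_k=I$ and $d_{k,i}=0$ for $i\notin S_k$.

Since $S_k=\{1,\dots,n\}$ is allowed, this includes every two-stage multisplitting of [16]. One outer iteration replaces $x$ by $\sum_kD_ky_{k,p}$, where

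$$y_{k,0}=x,\qquad B_ky_{k,s}=C_ky_{k,s-1}+N_kx+b,\quad s=1,\dots,p. \tag{2}$$

From now on $T_p$ is the iteration matrix of this method. We always assume:

**(H)** $A^{-1}\ge0$, each $A=M_k-N_k$ is regular, and each $M_k=B_k-C_k$ is weak regular.

Under (H), $\rho(T_p)<1$ for all $p$ and all weights [16, Thm. 2.3].

The principal example is the *overlapping block Jacobi method* for an M-matrix. There $M_k$ agrees with $A$ on $S_k\times S_k$ and on the diagonal, and is zero elsewhere. Gauss–Seidel inner iterations take for $B_k$ the lower triangular part of $M_k$ in some ordering of the variables. We speak of a *common ordering* if this ordering does not depend on $k$.

Let $P_k$ be the diagonal projector onto the variables in $S_k$, and define the nonnegative matrices

$$G_k=P_kB_k^{-1},\quad R_k=G_kC_k,\quad Q_k=I-P_k+G_kN_k,\quad H_k=R_k+Q_k=I-G_kA.$$

By (i), $G_k=G_kP_k$, $R_k=R_kP_k$, and $P_kB_kG_k=P_k$. Put

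$$T_{k,0}=I,\qquad T_{k,s}=R_kT_{k,s-1}+Q_k.$$

On $S_k$ the vector $T_{k,s}x$ coincides with the iterate (2) for $b=0$, and outside $S_k$ it equals $x$. Hence

$$T_p=\sum_kD_kT_{k,p},\qquad T_1=\sum_kD_kH_k.$$

All our lower bounds come from a vector that none of the processors can reduce quickly.

**LEMMA 2.2.** *Let $w\ge0$ and $0\le\theta\le1$. If $H_kw\ge\theta w$ for every $k$, then $T_pw\ge\theta^{p-1}T_1w\ge\theta^pw$.*

*Proof.* We show that $T_{k,s}w\ge\theta^{s-1}H_kw$. This is clear for $s=1$. If it holds for $s$, then $T_{k,s}w\ge\theta^sw$, so $T_{k,s+1}w\ge\theta^sR_kw+Q_kw\ge\theta^sH_kw$. Now take $s=p$, multiply by $D_k$, and sum. □

**THEOREM 2.3.** *Assume (H). Keeping the splittings fixed, let $\lambda_*$ be the minimum of $\rho(T_1)$ over all weights allowed by Definition 2.1. Then $\rho(T_p)\ge\lambda_*^p$ for all weights. In particular, (1) holds for any weights that minimize $\rho(T_1)$.*

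*Proof.* We minimize row by row, a familiar device for families of nonnegative matrices with independently chosen rows; see, e.g., [2]. Let

$$\Phi(v)_i=\min\{(H_kv)_i:\ k\text{ such that }i\in S_k\}.$$

For $\varepsilon>0$, Brouwer's theorem gives a fixed point $v$ of the map $v\mapsto(\Phi(v)+\varepsilon\mathbf 1)/\|\Phi(v)+\varepsilon\mathbf 1\|_1$ on the unit simplex. Thus $v>0$ and $\Phi(v)+\varepsilon\mathbf 1=tv$ for some $t$. In each row give weight one to a minimizing $k$. The resulting matrix $T_1'$ satisfies $T_1'v=\Phi(v)\le tv$, so $t\ge\rho(T_1')\ge\lambda_*$.

Letting $\varepsilon\to0$ along a subsequence, we obtain $w$ in the simplex with $\Phi(w)\ge\lambda_*w$. Hence $H_kw\ge\lambda_*w$ on $S_k$. The same holds outside $S_k$, where $H_kw$ equals $w$. Lemma 2.2 and (F1) finish the proof. □

Theorem 1.1 is the case $K=1$.

## 3. A comparison for prescribed weights

In practice the weights are prescribed, and then (1) can fail. Let $A=\left(\begin{smallmatrix}1&-a\\-a&1\end{smallmatrix}\right)$ with $0<a<1$, let $M_1=M_2=A$, and average forward and backward Gauss–Seidel sweeps with $D_1=D_2=I/2$. Then $T_p\mathbf 1=\frac12(a^{2p-1}+a^{2p})\mathbf 1$. Therefore $\rho(T_p)=a^{2p-2}\rho(T_1)<\rho(T_1)^p$ for $p\ge2$.

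In this section we strengthen (H) to:

**(M)** $A$ is an M-matrix, and all the splittings $A=M_k-N_k$ and $M_k=B_k-C_k$ are M-splittings.

This covers overlapping block Jacobi methods with point or block Jacobi or Gauss–Seidel inner iterations, or point SOR with $0<\omega\le1$, in arbitrary local orderings. Example 4.2 shows that some strengthening of (H) is necessary.

**DEFINITION 3.1.** The variable $j$ is an *interface variable* of processor $k$ if $(B_k)_{ij}<(B_l)_{ij}$ for some $l$ and some $i\in S_k\cap S_l$. We set

$$\delta=\min\{d_{k,j}:\ j\in S_k\},\qquad \gamma=\min\{d_{k,j}:\ j\text{ is an interface variable of }k\}.$$

The minima are over both $k$ and $j$, and $\gamma=1$ if there are no interface variables.

In other words, in some shared equation processor $k$ treats the variable $j$ more implicitly than processor $l$ does. Such a $j$ lies in $S_k$, since otherwise $(B_k)_{ij}=0\ge(B_l)_{ij}$. Thus $\delta\le\gamma$. Because the weights of a variable sum to one, there are three possibilities:

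$$\delta=\gamma=1;\qquad \gamma=1,\ \ 0\le\delta\le\tfrac12;\qquad \gamma<1,\ \ 0\le\delta\le\min(\gamma,1-\gamma). \tag{3}$$

The first occurs exactly when the sets $S_k$ are disjoint.

### 3.1. Asymptotic convergence

With overlap, a single processor may reduce the Perron vector of $T_1$ much more than the average does, so Lemma 2.2 cannot be usefully applied to that vector. We enlarge it by means of the entrywise maximum of the local iterates. The next lemma, a maximum principle on the intersections $S_k\cap S_l$, controls this maximum.

**LEMMA 3.2.** *Assume (M). Let $q\ge1$, suppose that $\mu=\rho(T_q)>1-\gamma$, and put $\eta=1-(1-\mu)/\gamma$, so that $0<\eta\le\mu$. Let $x$ be a Perron vector of $T_q$, let $y_{l,s}=T_{l,s}x$, and let*

$$m_i=\max\{(y_{l,s})_i:\ 1\le s\le q,\ l\text{ such that }i\in S_l\}.$$

*Suppose that $w\ge\eta m$ and that $w\ge y_{l,s}$ for all $l$ and $0\le s<q$. Then, for every $k$,*

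$$H_kw\ge y_{k,q}\qquad\text{and}\qquad H_kw\ge\eta m.$$

*Proof.* Fix $k$ and put $u=H_kw$. Since $w\ge y_{k,q-1}$ and $w\ge y_{k,0}=x$, we have $u\ge R_ky_{k,q-1}+Q_kx=y_{k,q}$.

Let $e=A^{-1}\mathbf 1>0$, and let $\varepsilon$ be the least nonnegative number such that $\eta m\le u+\varepsilon e$. Put $\varepsilon'=(1-\gamma)\varepsilon/\mu$. We shall prove that $\eta m\le u+\varepsilon'e$. Since $(1-\gamma)/\mu<1$, this forces $\varepsilon=0$.

Let $j$ be an interface variable of $k$. As $d_{k,j}\ge\gamma$,

$$\mu x_j=\sum_ld_{l,j}(y_{l,q})_j\le\gamma(y_{k,q})_j+(1-\gamma)m_j\le\gamma u_j+(1-\gamma)m_j.$$

Multiplying by $\eta$ and using $\gamma\eta+1-\gamma=\mu$, we get

$$\eta x_j\le u_j+\varepsilon'e_j. \tag{4}$$

Now fix $l$ with $\Omega=S_k\cap S_l\ne\emptyset$; the case $l=k$ is included. We prove by induction on $s=1,\dots,q$ that

$$\eta y_{l,s}\le u+\varepsilon'e\quad\text{on }\Omega. \tag{5}$$

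Let $\hat B=\max(B_k,B_l)$, and define the nonnegative matrices

$$E=\hat B-B_k,\qquad F=\hat B-B_l,\qquad W=\min(B_k,B_l)-A.$$

Then $B_k-A=W+F$ and $B_l-A=W+E$. Moreover, if $i\in\Omega$ and $E_{ij}>0$, then $j$ is an interface variable of $k$.

Write $y=y_{l,s}$ and $v=\max(x,y_{l,s-1})$. The hypotheses on $w$ give $\eta v\le w$ and $\eta y\le w$. At every interface variable $j$ of $k$,

$$\eta v_j\le u_j+\varepsilon'e_j. \tag{6}$$

Indeed, if $s=1$ or $j\notin S_l$, then $v_j=x_j$ and (6) is (4). Otherwise $j\in\Omega$, and (6) follows from (4) and the induction hypothesis.

In the rows indexed by $\Omega$ we have

$$B_ku=(W+F)w,\qquad B_ly=C_ly_{l,s-1}+N_lx\le(W+E)v,$$

where we used $C_l,N_l\ge0$. In these rows, therefore,

$$\hat B(\eta y-u)\le W(\eta v-w)+F(\eta y-w)+E(\eta v-u)\le\varepsilon'Ee\le\varepsilon'\hat Be.$$

The last step holds because $\hat Be-Ee=B_ke\ge Ae>0$.

If $i\in\Omega$ and $j\notin\Omega$, then one of $(B_k)_{ij}$, $(B_l)_{ij}$ is zero and the other is nonpositive, so $\hat B_{ij}=0$. Also, $\hat B[\Omega]$ is an M-matrix by (F2). Multiplication by its inverse gives (5).

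Taking the maximum over $l$ and $s$ in (5), we obtain $\eta m\le u+\varepsilon'e$ on $S_k$. Outside $S_k$ we have $u_i=w_i\ge\eta m_i$. □

We can now prove the main theorem. It places no restriction on the number of processors, the overlap, or the weights.

**THEOREM 3.3.** *Assume (M), and let $p\ge2$ and $\lambda=\rho(T_1)$. Put*

$$\theta=\frac{\lambda(\lambda+\gamma-1)}{\gamma-\delta(1-\lambda)}\quad\text{if }\lambda>1-\gamma,\qquad\theta=0\quad\text{otherwise}.$$

*Then*

$$\lambda\,\theta^{p-1}\le\rho(T_p)\le1-\gamma(1-\lambda). \tag{7}$$

*Proof.* For the lower bound we may assume that $\lambda>1-\gamma$. Apply Lemma 3.2 with $q=1$, $\eta=1-(1-\lambda)/\gamma$, and $w=\max(x,\eta m)$. It gives $H_kw\ge H_kx$ and $H_kw\ge\eta m$ for every $k$. Averaging, we find

$$T_1w\ge\max(\lambda x,\eta m)\ge\lambda w. \tag{8}$$

The definition of $\theta$ can be written as

$$\frac\lambda\theta=\delta+\frac{1-\delta}\eta, \tag{9}$$

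which shows that $0<\theta\le\lambda<1$. For $i\in S_k$ we have $d_{k,i}\ge\delta$, and so

$$\lambda x_i\le\delta(H_kx)_i+(1-\delta)m_i\le\frac\lambda\theta\,(H_kw)_i.$$

For $i\notin S_k$ we have $(H_kw)_i=w_i\ge x_i$. Thus $H_kw\ge\max(\theta x,\eta m)\ge\theta w$. By Lemma 2.2 and (8), $T_pw\ge\lambda\theta^{p-1}w$, and the lower bound follows from (F1).

For the upper bound we may assume that $\mu=\rho(T_p)>1-\gamma$. Apply Lemma 3.2 again, now with $q=p$, $\eta=1-(1-\mu)/\gamma$, and $w=\max(x,m)$. Averaging its two conclusions gives

$$T_1w\ge\max(\mu x,\eta m)\ge\eta w.$$

Hence $\lambda\ge1-(1-\mu)/\gamma$, which is the upper bound. □

### 3.2. Sharpness

Neither bound can be improved, even for the simplest methods with overlap.

**THEOREM 3.4.** *Fix $p\ge2$ and $0<\lambda<1$. Consider overlapping block Jacobi methods for M-matrices, with $K\le3$, Gauss–Seidel inner iterations in a common ordering, and $\rho(T_1)=\lambda$.*

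(a) *For each pair $(\delta,\gamma)$ in (3), the infimum of $\rho(T_p)$ over the methods with these parameters is $\lambda\theta^{p-1}$. If $\gamma=1$, it is attained with $K\le2$.*

(b) *For each $\gamma\in[0,1]$, the supremum of $\rho(T_p)$ over the methods with parameters $(0,\gamma)$ is $1-\gamma(1-\lambda)$.*

*Proof.* (a) If $\delta=\gamma=1$, take $K=1$ and $A=\left(\begin{smallmatrix}1&-\lambda\\-1&1\end{smallmatrix}\right)$. In the other cases let $\nu=2$ if $\gamma=1$, and let $\nu\ge3$ if $\gamma<1$. For $c\in\{1,2\}$ write $c'=3-c$, and introduce the variables

$$V_c=\{o_c\}\cup\{(c,r,s):\ 1\le r\le p-1,\ 1\le s\le\nu\}.$$

Form a directed cycle that visits $o_1$, the rest of $V_1$ in lexicographic order, $o_2$, and the rest of $V_2$ in lexicographic order. Let $J$ be its weighted adjacency matrix, where the arcs leaving $o_1$ and $o_2$ have weight $a\in(0,1)$ and the other arcs have weight one. Then $A=I-J$ is an M-matrix.

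Number first the variables with $s=\nu$, then $o_1$ and $o_2$, and then the variables with $s=\nu-1,\dots,1$. The arcs below the diagonal are exactly the arcs $(c,r,s)\to(c,r,s+1)$.

Put $V_c$ in $S_c$. Put each $(c,r,s)$ with $s<\nu$ also in a second set, namely $S_{c'}$ if $s$ is odd and $S_3$ if $s$ is even. This second set does not contain its successor on the cycle. If $\nu=2$, the set $S_3$ is omitted. Give $(c,r,s)$ the weight $\alpha_s$ in $S_c$, where

$$\alpha_1=\delta,\qquad\alpha_s=\gamma\quad(1<s<\nu),\qquad\alpha_\nu=1.$$

The interface variables of processor $c$ are the $(c,r,s)$ with $s\ge2$, and processor 3 has none. By (3), the parameters of this method are $\delta$ and $\gamma$.

With the convention $(c,p,1)=o_{c'}$,

$$(T_1x)_{o_c}=ax_{c,1,1},\qquad(T_1x)_{c,r,s}=\alpha_sx_{c,r+1,1}+(1-\alpha_s)x_{c,r,s+1},$$

the last term being absent for $s=\nu$. Define

$$g_\nu=1/\lambda,\qquad g_s=\bigl(\alpha_s+(1-\alpha_s)g_{s+1}\bigr)/\lambda\quad(s<\nu).$$

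All $g_s$ exceed one, so we may choose $a=\lambda g_1^{1-p}$. The positive vector with $x_{o_c}=1$ and $x_{c,r,s}=g_sg_1^{p-1-r}$ then satisfies $T_1x=\lambda x$. Thus $\rho(T_1)=\lambda$.

After $t$ sweeps of processor $c$, every variable $(c,r,s)$ with $r\ge p-t$ holds the value $x_{o_{c'}}$. Therefore, for any $x$,

$$(T_px)_{o_c}=ax_{o_{c'}},\qquad(T_px)_{c,r,s}=\alpha_sx_{o_{c'}}+(1-\alpha_s)x_{c,r,s+1}.$$

The nonzero eigenvalues of $T_p$ are $\pm a$, so $\rho(T_p)=\lambda g_1^{1-p}$.

If $\gamma=1$, then $g_1=1/\theta$ by (9). If $\gamma<1$, then $g_2$ arises from $1/\lambda$ by $\nu-2$ applications of the map $g\mapsto(\gamma+(1-\gamma)g)/\lambda$. Let $\nu\to\infty$. For $\lambda>1-\gamma$ we get $g_2\to\gamma/(\lambda+\gamma-1)$, and so $g_1\to1/\theta$ by (9). For $\lambda\le1-\gamma$, both $g_2$ and $g_1$ tend to infinity. In either case $\rho(T_p)\to\lambda\theta^{p-1}$.

(b) Let $\nu\ge2$. Take the cycle through the variables $(c,s)$, $c\in\{1,2\}$, $0\le s\le\nu$, in lexicographic order. The arcs leaving $(1,0)$ and $(2,0)$ have weight $\lambda$, the others have weight one, and again $A=I-J$. Number the variables by decreasing $s$.

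Put $(c,s)$ in $S_c$ with weight $\alpha_s$, where $\alpha_0=\alpha_\nu=1$ and $\alpha_s=\gamma$ otherwise. If $s<\nu$, put it also in $S_{c'}$ for even $s$ and in $S_3$ for odd $s$. The only interface variables are the $(c,s)$ with $s\ge1$, for processor $c$. Hence the parameters are $(0,\gamma)$.

We have $(T_1x)_{c,0}=\lambda x_{c',0}$ and, for $s\ge1$,

$$(T_1x)_{c,s}=\alpha_sx_{c',0}+(1-\alpha_s)x_{c,s+1}.$$

Thus $\rho(T_1)=\lambda$. In its first sweep, processor $c$ replaces its copy of $x_{c',0}$ by $\lambda x_{c',1}$. Hence, for $s\ge1$,

$$(T_px)_{c,s}=\alpha_s\lambda x_{c',1}+(1-\alpha_s)x_{c,s+1}.$$

Let $0<t<1-\gamma+\gamma\lambda$, and put $h_\nu=\lambda/t$ and $h_s=(\gamma\lambda+(1-\gamma)h_{s+1})/t$ for $1\le s<\nu$. As $\nu\to\infty$, $h_1$ tends to $\gamma\lambda/(t+\gamma-1)>1$ if $t>1-\gamma$, and to infinity otherwise. Once $h_1\ge1$, the vector with $x_{c,0}=0$ and $x_{c,s}=h_s$ satisfies $T_px\ge tx$. So $\rho(T_p)\ge t$ for large $\nu$. □

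### 3.3. Practical considerations

In many decompositions $\gamma=1$, whatever the weights are.

**COROLLARY 3.5.** *Assume (M), and suppose that for all $k\ne l$:*

(i) *$B_k[S_k\cap S_l]=B_l[S_k\cap S_l]$;*

(ii) *if $i\in S_k\cap S_l$, $j\in S_k\setminus S_l$, and $a_{ij}\ne0$, then $j$ belongs to no set other than $S_k$.*

*Then, for all weights and all $p\ge2$, with $\lambda=\rho(T_1)$,*

$$\lambda^{2p-1}\le\frac{\lambda^{2p-1}}{(1-\delta+\delta\lambda)^{p-1}}\le\rho(T_p)\le\lambda.$$

*Proof.* Let $(B_k)_{ij}<(B_l)_{ij}$ with $i\in S_k\cap S_l$. Then $j\in S_k$, and $j\notin S_l$ by (i). Hence $a_{ij}\le(B_k)_{ij}<0$, and (ii) gives $d_{k,j}=1$. Thus $\gamma=1$ in (7). □

Condition (i) holds for overlapping block Jacobi with Gauss–Seidel inner iterations if the processors traverse their shared variables in the same relative order. It does not matter whether they number these variables first or last. Condition (ii) is what we mean by *separated* overlap regions. It always holds for two blocks, and it holds for strips if different overlap regions are disjoint and not coupled by $A$. The two-block examples of Theorem 3.4(a) attain the lower bound, which is $\lambda^{2p-1}$ when $\delta=0$. The upper bound is attained when all $C_k=0$.

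These results bear on the question in [16, §4] of whether $p>1$ remains advantageous with overlap. Under (M), if $\gamma=1$, taking $p>1$ never increases the spectral radius above $\rho(T_1)$. For every $\gamma<1$ it can do so, by Theorem 3.4(b).

Suppose next that an outer iteration costs $\kappa+p$ units of time, where $\kappa\ge0$ is the overhead. Without overlap, (1) limits the asymptotic speedup over $p=1$ to $p(\kappa+1)/(\kappa+p)$, so there is no gain if $\kappa=0$. Under the hypotheses of Corollary 3.5, the largest possible speedup is exactly $(2p-1)(\kappa+1)/(\kappa+p)$. Thus inner iterations can gain a factor $2-1/p$ even when there is no overhead.

## 4. The effect of the hypotheses

Incomplete factorizations of M-matrices give regular splittings [13] that need not be M-splittings. A slightly weaker lower bound covers them.

**THEOREM 4.1.** *Let $A$ be an M-matrix, let all outer and inner splittings be regular, and suppose that $\lambda=\rho(T_1)>1-\delta$. Then*

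$$\rho(T_p)\ge\left(1-\frac{1-\lambda}{\delta}\right)^p.$$

*Proof.* Let $x$ be a Perron vector of $T_1$, and let $\mathcal Z=\{v:\ v\ge x,\ Av\ge0\}$. This closed set contains a multiple of $A^{-1}\mathbf 1$. It is stable under entrywise minima, because $A$ is a Z-matrix. Hence a minimizer $z$ of $\mathbf 1^Tv$ on $\mathcal Z$ is the least element of $\mathcal Z$; this is the classical least element property [6].

We have $AH_kz=(I-AG_k)Az\ge0$, since

$$I-AG_k=(I-P_k)+P_k(B_k-A)G_k-(I-P_k)AP_kG_k\ge0.$$

Also, $H_lz=z-G_lAz\le z$ for all $l$, and $H_kz$ equals $z$ outside $S_k$. Therefore

$$\lambda x\le T_1z\le(1-\delta)z+\delta H_kz.$$

The right-hand side, divided by $\lambda$, thus belongs to $\mathcal Z$ and is at least $z$. This says that $H_kz\ge(1-(1-\lambda)/\delta)z$. Apply Lemma 2.2 and (F1). □

For $\gamma=\delta$ we have $\theta=1-(1-\lambda)/\delta$. By Theorem 3.4(a), the base of the power in Theorem 4.1 therefore cannot be replaced by a larger function of $\lambda$ and $\delta$. Under (H) alone there is no bound of this kind.

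**EXAMPLE 4.2.** Index the variables by $0,\dots,n-1$, with $n\ge4$. Let $0<a<1$, use the convention $x_n=ax_0$, and define the M-matrix $A$ by $(Ax)_i=x_i-x_{i+1}$. Take $K=2$, $M_k=A$, and $D_k=I/2$. Put $f_k(i)=i+1$, except that

$$f_2(0)=f_1(1)=f_2(2)=n.$$

Let $B_k^{-1}$ be the unit upper triangular matrix whose row $i$ has ones in columns $i,\dots,f_k(i)-1$ and zeros elsewhere. Then $(H_kx)_i=x_{f_k(i)}$. So (H) holds, and $T_p=(H_1^p+H_2^p)/2$.

The graph of $T_1$ contains a cycle of length $n$ whose weights have product $a/8$. Thus $\rho(T_1)\ge(a/8)^{1/n}$. For $p\ge2$, rows 0 and 1 of $H_k^p$ each have a single nonzero entry, which lies in column 0 or 1 and is at most $a$. The principal submatrix on the remaining variables is strictly upper triangular. Hence $\rho(T_p)\le a$. Consequently $\rho(T_1)$ can be arbitrarily close to one while every $\rho(T_p)$ with $p\ge2$ is arbitrarily small.

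Finally, weights zero and one can give $\gamma=0$ when the overlap regions are not separated. By Theorem 3.4(a), there is then no positive lower bound for general M-matrices. Symmetry restores one.

**THEOREM 4.3.** *Let $A$ be a symmetric M-matrix. For the overlapping block Jacobi method with Gauss–Seidel inner iterations in a common ordering, and with arbitrary sets and weights,*

$$\rho(T_p)\ge\rho(T_1)^{2p}.$$

*For $p\ge2$, no exponent smaller than $2p-2$ is valid for this class.*

*Proof.* The first part combines Lemma 2.2 with comparisons of a known type [7], [8], [14], [17, §4.4], whose short proofs we include. After a symmetric diagonal scaling, $A=I-L-L^T$ with $L\ge0$ strictly lower triangular. Let $J=L+L^T$, $\sigma=\rho(J)<1$, and $g=\rho((I-L)^{-1}L^T)<1$.

For $\sigma<t<1$, the vector $v=(tI-J)^{-1}\mathbf 1>0$ satisfies $Av\ge(1-t)v$. Since $G_k\ge P_k$, we get $T_1v=v-\sum_kD_kG_kAv\le tv$. Hence $\rho(T_1)\le\sigma$.

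Let $w$ be a Perron vector of $(I-L)^{-1}L^T$. Then $Aw=(1-g)(I-L)w$, so $P_kAw\le(1-g)P_kB_kw$. Multiplying by $G_k$ gives $H_kw\ge gw$. By Lemma 2.2, $\rho(T_p)\ge g^p$.

For $t>g$, the vector $v=(t(I-L)-L^T)^{-1}\mathbf 1>0$ satisfies $(tL+L^T)v\le tv$. If $u$ is a Perron vector of $J$ with $u^Tu=1$, then

$$t\ge\sum_{i>j}L_{ij}\left(t\,u_i^2\frac{v_j}{v_i}+u_j^2\frac{v_i}{v_j}\right)\ge2\sqrt t\sum_{i>j}L_{ij}u_iu_j=\sqrt t\,\sigma.$$

Thus $g\ge\sigma^2$, and $\rho(T_p)\ge\sigma^{2p}\ge\rho(T_1)^{2p}$.

For the last assertion, fix $0<\sigma<1$. Let $A=I-J$, where $J$ is $\sigma/\nu$ times the adjacency matrix of the cube $\{0,1\}^\nu$ and $\nu>2p$. Number the even vertices first. Each vertex has a set of its own, in which it has weight one. For an odd vertex this set is a singleton, and for an even vertex it is the Hamming ball of radius $2p-3$ about that vertex. Then $T_1=J$, so $\rho(T_1)=\sigma$.

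Let $x$ equal $\xi_0$ on the even and $\xi_1$ on the odd vertices. At an odd vertex, $T_px$ equals $\sigma\xi_0$. At an even vertex, expand the sweeps along walks of length $2p-2$. The fraction of these walks that leave the ball is $\pi_\nu=\prod_{s=0}^{2p-3}(1-s/\nu)$. They do so at their last step and read the value $\xi_0$. The other walks end at an even vertex of the ball and read its value after the first sweep, which is $\sigma\xi_1$. So at an even vertex $T_px$ equals

$$\sigma^{2p-2}\bigl(\pi_\nu\xi_0+(1-\pi_\nu)\sigma\xi_1\bigr).$$

It follows that $T_p$ has a positive eigenvector of this form, and that $\mu=\rho(T_p)$ is the positive root of

$$\mu^2=\pi_\nu\sigma^{2p-2}\mu+(1-\pi_\nu)\sigma^{2p}.$$

As $\nu\to\infty$, $\pi_\nu\to1$ and $\mu\to\sigma^{2p-2}$. □

## 5. Concluding remarks

Under its original hypotheses, the inequality of Szyld and Jones holds for every two-stage multisplitting whose weights are optimal for one inner iteration. For M-splittings of an M-matrix and prescribed weights, its sharp form is the lower bound in (7). Two gaps remain outside this main result. For regular inner splittings, our bound $\theta^p$ and the value $\lambda\theta^{p-1}$ approached by the examples differ by a factor independent of $p$. For the symmetric problems of Theorem 4.3, the best exponent is located only between $2p-2$ and $2p$.

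## References

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[2] V. D. Blondel and Yu. Nesterov, *Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 865–876.

[3] R. Bru, V. Migallón, J. Penadés, and D. B. Szyld, *Parallel, synchronous and asynchronous two-stage multisplitting methods*, Electron. Trans. Numer. Anal., 3 (1995), pp. 24–38.

[4] X.-C. Cai and M. Sarkis, *A restricted additive Schwarz preconditioner for general sparse linear systems*, SIAM J. Sci. Comput., 21 (1999), pp. 792–797.

[5] M. J. Castel, V. Migallón, and J. Penadés, *On parallel two-stage methods for Hermitian positive definite matrices with applications to preconditioning*, Electron. Trans. Numer. Anal., 12 (2001), pp. 88–112.

[6] R. W. Cottle and A. F. Veinott, Jr., *Polyhedral sets having a least element*, Math. Programming, 3 (1972), pp. 238–249.

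[7] L. Elsner, *Comparisons of weak regular splittings and multisplitting methods*, Numer. Math., 56 (1989), pp. 283–289.

[8] A. Frommer and G. Mayer, *On the theory and practice of multisplitting methods in parallel computation*, Computing, 49 (1992), pp. 63–74.

[9] A. Frommer and B. Pohl, *A comparison result for multisplittings and waveform relaxation methods*, Numer. Linear Algebra Appl., 2 (1995), pp. 335–346.

[10] A. Frommer and D. B. Szyld, *An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms*, SIAM J. Numer. Anal., 39 (2001), pp. 463–479.

[11] M. T. Jones and D. B. Szyld, *Two-stage multisplitting methods with overlapping blocks*, Numer. Linear Algebra Appl., 3 (1996), pp. 113–124.

[12] P. J. Lanzkron, D. J. Rose, and D. B. Szyld, *Convergence of nested classical iterative methods for linear systems*, Numer. Math., 58 (1991), pp. 685–702.

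[13] J. A. Meijerink and H. A. van der Vorst, *An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix*, Math. Comp., 31 (1977), pp. 148–162.

[14] M. Neumann and R. J. Plemmons, *Convergence of parallel multisplitting iterative methods for M-matrices*, Linear Algebra Appl., 88–89 (1987), pp. 559–574.

[15] D. P. O'Leary and R. E. White, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Algebraic Discrete Methods, 6 (1985), pp. 630–640.

[16] D. B. Szyld and M. T. Jones, *Two-stage and multisplitting methods for the parallel solution of linear systems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 671–679.

[17] R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.
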